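# Meeting an Exact Return Threshold: Approximation Schemes for Discounted MDPs, POMDPs and Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with a fixed obligation cares about the probability that its discounted return reaches a given threshold. The optimal probability is discontinuous in the threshold, and for general rational discount factors no algorithm was known to approximate it, even in a finite Markov decision process (MDP). We give one. For MDPs it is deterministic, it bounds the relative error of both the success and the failure probability, and it runs in time polynomial in the binary input size, $1/\varepsilon$ and $1/(1-\gamma)$. For partially observable MDPs (POMDPs) with observable rewards, we compute an $\varepsilon$-optimal finite-state controller. Both results follow from a reduction of threshold objectives to safety objectives, which also covers stochastic games. The reduction uses $\psi$-vectors, the distributional form of $\alpha$-vectors, to show that only a bounded number of thresholds ever need to be tracked exactly.

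## 1 Introduction

Many planning tasks come with a target. A fund must cover a debt, or a controller must stay within a budget. If $G$ is the discounted return and $x$ is the target, the quantity of interest is

$$V=\sup_\pi \Pr^\pi(G\ge x).$$

White (1993) and Wu and Lin (1999) derived optimality equations for this criterion but left its algorithmic treatment open.

The obstacle is that $V$ jumps as $x$ varies, so truncating or discretizing the return can cause an error close to 1. Existing algorithms move the threshold, require $1/\gamma$ to be an integer, or allow no decisions. Most recently, Bertrand et al. (2026b) approximated $V$ for Markov chains. They left open the complexity of their procedure and the threshold problem for stochastic systems beyond Markov chains.

We settle the approximation problem. Our starting point is the representation of Preuett, Zhang and Ahmad (2026), who attach one return distribution to each hidden state and perform backups at finitely many beliefs. They use it for risk-neutral planning. We use it to find the few thresholds at which approximation is unsafe. There are three contributions.

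- **A Reduction to Safety.** We construct a finite automaton that accepts only reward sequences with $G\ge x$ and whose optimal acceptance probability is almost $V$. For a fixed number of hidden states, the construction is polynomial in the input size, $1/\varepsilon$ and $1/(1-\gamma)$.
- **An Approximation Scheme for MDPs.** For every fixed rational discount factor, both $V$ and $1-V$ have a fully polynomial-time approximation scheme. To our knowledge, the polynomial bound is new even for Markov chains.
- **Exact Chance Constraints in POMDPs.** With observable rewards, $V$ is computable to any accuracy. We can also nearly maximize expected return subject to any strictly feasible chance constraint, without relaxing that constraint.

## 2 Setting

A model has finite sets $\mathcal Q$ of visible states and $\mathcal S$ of hidden states. Let $k=|\mathcal S|$, and let $\Delta$ be the set of beliefs, that is, distributions on $\mathcal S$.

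In state $(q,s)$, the agent and an opponent simultaneously choose actions $a$ and $c$ from finite sets. The next state is drawn from $T(q',s'\mid q,s,a,c)$, and the reward is $r(q,a,c,q')$. Both players see the visible states and all past actions, and therefore the rewards. Their policies $\pi$ and $\rho$ may randomize and may depend on this visible history. Play starts at $q_0$, with the hidden state drawn from $b_0$.

The special cases are these:

- A **POMDP with observable rewards** has no opponent. Its visible state is the latest observation.
- A **stochastic game** has $k=1$. It is **turn-based** if only one player's action matters in each state.
- An **MDP** has $k=1$ and no opponent.

All data, including $\gamma\in(0,1)$ and the threshold $x$, are rationals in binary, of total length $|\mathcal M|$. Accuracy parameters are taken to be reciprocals of integers. Let $\Sigma$ be the set of rewards, and put

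$$G=\sum_{i\ge0}\gamma^ir_i,\qquad G_t=\sum_{i<t}\gamma^ir_i,\qquad R=1+\frac{\max_{r\in\Sigma}|r|}{1-\gamma}.$$

Then $|G-G_t|\le R\gamma^t$. For a Borel set $E$ of reward sequences, define

$$\operatorname{val}_{q,b}(E)=\sup_\pi\inf_\rho\Pr^{\pi,\rho}_{q,b}(E).$$

We omit the subscript at $(q_0,b_0)$. The goal is to approximate $V=\operatorname{val}(G\ge x)$.

### 2.1 Threshold Objectives

After reward $r$, a threshold $y$ leaves the *residual threshold* $(y-r)/\gamma$. The corresponding Bellman operator is

$$(\mathcal Tf)(q,b,y)=\operatorname*{mval}_{a,c}\ \sum_{q'}\Pr(q'\mid q,b,a,c)\,f\!\left(q',b',\frac{y-r(q,a,c,q')}{\gamma}\right).$$

Here $b'$ is the Bayesian posterior and mval is the value of a matrix game. Backward induction shows that $F_t(q,b,y)=\operatorname{val}_{q,b}(G_t\ge y)$ satisfies $F_0=\mathbf 1[y\le0]$ and $F_t=\mathcal TF_{t-1}$.

Earlier infinite-horizon algorithms fall into three groups.

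*Relaxed thresholds.* Brázdil et al. (2013) give an exponential-time algorithm for the equivalent solvency problem, provided the initial wealth may be increased slightly. Randour et al. (2015) solve a gap problem for MDPs, and Chatterjee et al. (2018) lower the threshold in POMDPs.

Even an exponentially small relaxation can change the answer completely. Let $\gamma=1/2$, and let a chain exit with probability $2^{-j}$ at each step, earning $-1$ on exit and $0$ otherwise. Then $\Pr(G\ge0)=0$, but $\Pr(G\ge-2^{-m})\ge1-m2^{-j}$.

*Integer $1/\gamma$.* Here Bertrand et al. (2026a) solve MDPs exactly in pseudo-polynomial time, using an automaton that tracks residual thresholds. For other rational $\gamma$, the set $\{G\ge x\}$ is in general not $\omega$-regular (Bansal et al., 2022).

*Markov chains.* Bertrand et al. (2026b) capture the probability of $\{G=x\}$ with a safety automaton for a sublanguage, and so obtain a stopping rule for truncation. This is the closest precedent for our reduction. Its direct extension to MDPs meets an obstacle: maximizing $\Pr(G=x)$ subsumes the target discounted-sum problem of Boker et al. (2015), which they report as open. We never compute that quantity.

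### 2.2 $\psi$-Vectors

The $\psi$-vector of a plan lists its return distribution $\psi^s$ from each hidden state $s$ (Preuett et al., 2026). We let $\psi^s$ be the law of the whole reward sequence under fixed policies from $(q,s)$, so that

$$\Pr^{\pi,\rho}_{q,b}(E)=\sum_s b(s)\,\psi^s(E).\tag{1}$$

Because (1) holds for every event, one finite set of beliefs serves all thresholds and all horizons at once. We use only this representation from their paper, and none of its theorems.

Point-based backups are due to Pineau et al. (2003). Rounding a monotone function to a few levels is a standard device in approximation schemes (Gopalan et al., 2011; Halman et al., 2014), and is akin to quantile projection (Dabney et al., 2018). These tools handle finite horizons. The new step is the passage to an infinite horizon in Section 4.2.

## 3 Planning with an Exact Threshold

### 3.1 The Reduction to Safety

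A *monitor* is a deterministic finite automaton over $\Sigma$ with two absorbing sinks, *accept* and *reject*. Its language $\mathcal L$ consists of the infinite sequences whose run never enters *reject*. Adding the monitor's state to the visible state turns $\mathcal L$ into a safety objective in a model of the same type.

To control rare events, fix an integer $\ell\ge1$, put $\eta=2^{-\ell}$, and give $[0,1]$ the metric

$$d(v,v')=\max\left\{\left|\ln\frac{v+\eta}{v'+\eta}\right|,\ \left|\ln\frac{1-v+\eta}{1-v'+\eta}\right|\right\}.$$

It satisfies $|v-v'|\le2d(v,v')$.

**Theorem 1.** *Let $\varepsilon\in(0,1)$ and $P=|\mathcal M|\ell/(\varepsilon(1-\gamma))$. In time $P^{O(k^2)}$ one can construct a monitor with*

$$\mathcal L\subseteq\{G\ge x\}\qquad\text{and}\qquad d(\operatorname{val}(\mathcal L),V)\le\varepsilon.$$

*See Appendix A.2 for proof.*

Conversely, safety is a threshold objective: give reward $-1$ in unsafe visible states and $0$ elsewhere, and take $x=0$. So for fixed $k$ and $\gamma$, the two additive approximation problems are equivalent up to time polynomial in $|\mathcal M|$ and $1/\varepsilon$. In particular, threshold values of concurrent stochastic games can be approximated, because their safety values can (Etessami and Yannakakis, 2008).

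### 3.2 Fully Observed Models

**Theorem 2.** *For an MDP, one can compute a rational $\widehat V$ and a deterministic finite-state controller $\pi$ with*

$$V-\varepsilon\min\{V,1-V\}\ \le\ \widehat V\ \le\ \Pr^\pi(G\ge x)\ \le\ V$$

*in time polynomial in $|\mathcal M|$, $1/\varepsilon$ and $1/(1-\gamma)$.*

*In the same time, the supremum and the infimum over policies of $\Pr(G\bowtie x)$ can be estimated for each $\bowtie\in\{\ge,>,\le,<\}$. If the true value is $v$, the error is at most $\varepsilon\min\{v,1-v\}$.*

*For a turn-based game, the same time and one call to a solver for turn-based stochastic safety games give such a $\widehat V\le V$, with a controller that guarantees it against every opponent.*

*See Appendix A.3 for proof.*

Thus the controller's failure probability is at most $1+\varepsilon$ times the best possible, however small that is.

### 3.3 Partially Observed Models

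Call $x$ *aperiodic* if it is not the return of any ultimately periodic sequence over $\Sigma$. For example, with integer rewards and $\gamma=9/10$, such returns have denominators coprime to 3, so $x=1/3$ is aperiodic.

**Theorem 3.** *For a POMDP with observable rewards, one can compute a rational $\widehat V$ and a deterministic finite-state controller $\pi$ with*

$$V-\varepsilon\le\widehat V\le\Pr^\pi(G\ge x).$$

*The time is doubly exponential in $|\mathcal M|+\log(1/\varepsilon)$. If $x$ is aperiodic, it is $\bigl(|\mathcal M|/(\varepsilon(1-\gamma))\bigr)^{O(k^2)}$.*

*See Appendix A.4 for proof.*

**Corollary 1.** *Given such a POMDP and a rational $\nu\in[0,V)$, one can compute a finite mixture of finite-state controllers with $\Pr(G\ge x)\ge\nu$ and*

$$\mathbb E[G]\ \ge\ \sup\{\mathbb E^\pi[G]:\Pr^\pi(G\ge x)\ge\nu\}-\varepsilon.$$

*See Appendix A.5 for proof.*

This is the problem of Chatterjee et al. (2018), whose policies meet the constraint at $x-\varepsilon$. Corollary 1 meets it at $x$ whenever it is strictly feasible.

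## 4 Constructing the Monitor

We round probabilities and beliefs as follows.

**Lemma 1.** *Let $\delta\in(0,1)$.*

1. *If two $[0,1]$-valued functions are pointwise within $d$-distance $\delta$, so are their expectations, their suprema and their infima. Hence $\mathcal T$ does not increase uniform $d$-distance.*
2. *There is a set $\Lambda_\delta\subset[0,1]$ of $O(\ell/\delta)$ levels, containing $0$ and $1$, such that rounding down satisfies $d(v,\lfloor v\rfloor_\delta)\le\delta$.*
3. *There is a set $\mathcal B_\delta$ of $\bigl(O((\ell+\log k)/\delta)\bigr)^k$ beliefs and a map $b\mapsto[b]_\delta\in\mathcal B_\delta$ such that, for all $q$, $b$ and $E$,*
$$d\bigl(\operatorname{val}_{q,b}(E),\operatorname{val}_{q,[b]_\delta}(E)\bigr)\le\delta.$$

*The levels and beliefs are explicit rationals of length polynomial in $k$, $\ell$ and $1/\delta$.*

Lemmas 1–4 are proved in Appendix A.1.

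### 4.1 The Backup

Set $\widehat F_0=F_0$ and

$$\widehat F_t(q,b,y)=\bigl\lfloor(\mathcal T\widehat F_{t-1})(q,[b]_\delta,y)\bigr\rfloor_\delta.$$

By induction, each $\widehat F_t(q,b,\cdot)$ is a nonincreasing, left-continuous step function that falls from 1 to 0. It is therefore the tail function $y\mapsto\mu([y,\infty))$ of a distribution with fewer than $|\Lambda_\delta|$ atoms. We store one such distribution for each pair in $\mathcal Q\times\mathcal B_\delta$, and let $\Theta_t$ collect all their atoms. Then

$$\Theta_0=\{0\},\qquad\Theta_t\subseteq\Sigma+\gamma\Theta_{t-1},\qquad|\Theta_t|\le|\mathcal Q||\mathcal B_\delta||\Lambda_\delta|.\tag{2}$$

These atoms define a *$t$-step test at threshold $y$*:

1. If $y>\max\Theta_t$, reject. Otherwise let $\theta$ be the least element of $\Theta_t$ with $\theta\ge y$.
2. If $t=0$, accept. Otherwise read a reward $r$ and run the $(t-1)$-step test at $(\theta-r)/\gamma$.

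Let $E_t(y)$ be the set of sequences that pass, and put $H_t(q,b,y)=\operatorname{val}_{q,b}(E_t(y))$.

**Lemma 2.** *We have $E_t(y)\subseteq\{G_t\ge y\}$. Moreover, $d(F_t,\widehat F_t)\le2t\delta$ and $d(H_t,\widehat F_t)\le2t\delta$ pointwise.*

### 4.2 Critical Thresholds

Let $u$ be the numerator of $\gamma$, and let $D$ be the least common denominator of $x$ and the rewards. Choose parameters in this order:

- $\varepsilon_0=\varepsilon/6$ and $N=|\mathcal Q||\mathcal B_{\varepsilon_0}||\Lambda_{\varepsilon_0}|$.
- $n$ is the least positive integer for which $w=R\gamma^n$ satisfies $2w<1/(Du^N)$.
- $\delta=\varepsilon_0/(2n)$.

Run $n$ backups at the fine resolution $\delta$. Then project once to the coarse resolution $\varepsilon_0$:

$$\overline F(q,b,y)=\bigl\lfloor\widehat F_n(q,[b]_{\varepsilon_0},y)\bigr\rfloor_{\varepsilon_0}.$$

Let $\Theta$ collect the atoms of these coarse distributions. We have $|\Theta|\le N$, and $N$ was fixed before the horizon $n$.

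Call $y$ *critical* if $[y-w,y+w]$ meets $\Theta$. At every other threshold, a finite test is nearly optimal for all beliefs.

**Lemma 3.** *If $y$ is not critical, then for all $q$ and $b$,*

$$d\bigl(F_n(q,b,y-w),\,H_n(q,b,y+w)\bigr)\le\varepsilon.$$

Let $K$ be the set of thresholds reachable from $x$ by the maps $y\mapsto(y-r)/\gamma$, $r\in\Sigma$, along paths consisting entirely of critical thresholds. In particular, $K$ is empty if $x$ is not critical, and contains $x$ otherwise.

**Lemma 4.** $|K|\le N$.

**The monitor** tracks the residual threshold exactly while it lies in $K$. At the first residual threshold $y\notin K$, it starts the $n$-step test at $y+w$. Its states are the elements of $K$, the pairs $(t,\theta)$ with $1\le t\le n$ and $\theta\in\Theta_t$, and the two sinks.

## 5 Limits of Approximation

Four standard reductions explain the hypotheses of our theorems.

**Dependence on accuracy.** Let $\gamma=1/2$, and let a Markov chain earn $2^iz_i$ or $0$ with equal probability at step $i<m$. Then $G$ is a uniformly random subset sum of the integers $z_i$. An additive error below $2^{-m-1}$ counts knapsack solutions, which is #P-hard. So time polynomial in $\log(1/\varepsilon)$ is unlikely.

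**Dependence on the discount.** Theorem 2 decides whether $V=1$, which is equivalent to solving a deterministic discounted game (Brázdil et al., 2013). Removing the factor $1/(1-\gamma)$ would solve those games in polynomial time.

**Strict thresholds in POMDPs.** Give reward 1 in a visible absorbing target and 0 elsewhere. Then $\sup_\pi\Pr^\pi(G>0)$ is the optimal reachability probability, which no algorithm approximates within $1/4$ (Madani et al., 2003). Theorem 3 is therefore false with $>$ in place of $\ge$.

**Hidden rewards.** The target discounted-sum problem asks whether some infinite sequence over $\{z_1,z_2\}$ has discounted sum exactly $z$. We adapt a reduction of Randour et al. (2015). Hide a fixed uniform sign $s$, and let action $i$ earn the unobserved reward $s(z_i-(1-\gamma)z)$. The value at threshold 0 is $1$ if such a sequence exists and $1/2$ otherwise. Extending Theorem 3 to hidden rewards would therefore decide that problem, already with $k=2$.

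## 6 Conclusion

The optimal probability of meeting an exact discounted threshold can be approximated for every rational discount factor in MDPs, stochastic games and POMDPs with observable rewards. The reason is that the number of atoms needed for a given accuracy does not depend on the horizon, whereas the truncation error decays geometrically.

We do not address exact comparison of $V$ with a given rational, or the boundary case $\nu=V$ of Corollary 1. We also do not claim that the doubly exponential bound in Theorem 3 is tight.

## A Proofs

### A.1 Proofs of Lemmas 1–4

**Lemma 1.** (1) The bound $d(v,v')\le\delta$ consists of the inequalities

$$v+\eta\le e^\delta(v'+\eta),\qquad 1-v+\eta\le e^\delta(1-v'+\eta),$$

together with the two obtained by exchanging $v$ and $v'$. They are preserved by expectations. They are also preserved by suprema and infima, since $1-\sup f=\inf(1-f)$. A matrix-game value is a maximum of minima of expectations, which gives the claim for $\mathcal T$.

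(2) Put $g_j=\eta((1+\delta)^j-1)$ for $j\ge0$. Let $\Lambda_\delta$ consist of all numbers $g_j$ and $1-g_j$ in $[0,1]$. Between consecutive levels, each of $v+\eta$ and $1-v+\eta$ changes by a factor of at most $1+\delta$.

(3) Cut each coordinate axis at the points $g_j/k$. This covers $[0,1]$ with $O((\ell+\log k)/\delta)$ intervals, and so covers $\Delta$ with closed boxes. In each box meeting $\Delta$, select the point with coordinate sum 1 on the segment from its lowest corner to its highest. Let $[b]_\delta$ be the selected point of the first box containing $b$.

Fix both policies and put $\alpha(s)=\psi^s(E)$. By (1),

$$\Pr_{q,b}(E)+\eta=\sum_s\left[\left(b(s)+\frac\eta k\right)\alpha(s)+\frac\eta k\bigl(1-\alpha(s)\bigr)\right].$$

All terms are nonnegative, and within a box each $b(s)+\eta/k$ varies by a factor of at most $1+\delta$. The same argument applies to the complement of $E$. So the probabilities at $b$ and $[b]_\delta$ are within $d$-distance $\delta$. Part 1 transfers this bound to the values. ∎

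**Lemma 2.** All claims hold at $t=0$. Let $t\ge1$. If the test passes, induction gives $G_t\ge r+\gamma(\theta-r)/\gamma=\theta\ge y$.

Write $\approx_\xi$ for $d$-distance at most $\xi$, and put $\beta=[b]_\delta$. Lemma 1 and induction give

$$F_t(q,b,y)\approx_\delta(\mathcal TF_{t-1})(q,\beta,y)\approx_{2(t-1)\delta}(\mathcal T\widehat F_{t-1})(q,\beta,y)\approx_\delta\widehat F_t(q,b,y).$$

If $y>\max\Theta_t$, then $H_t$ and $\widehat F_t$ both vanish at $y$. Otherwise, with $\theta$ as in the test, backward induction gives $H_t(q,\beta,y)=(\mathcal TH_{t-1})(q,\beta,\theta)$. The same chain of estimates then yields

$$H_t(q,b,y)\approx_{2t\delta}\widehat F_t(q,b,\theta).$$

No atom lies in $[y,\theta)$, so the right side equals $\widehat F_t(q,b,y)$. ∎

**Lemma 3.** Both $F_n$ and $H_n$ are pointwise within $3\varepsilon_0$ of $\overline F$. Indeed, replacing $b$ by $[b]_{\varepsilon_0}$ costs $\varepsilon_0$, Lemma 2 costs $2n\delta=\varepsilon_0$, and the last rounding costs $\varepsilon_0$. If $y$ is not critical, then $\overline F(q,b,y-w)=\overline F(q,b,y+w)$. The triangle inequality gives the bound $6\varepsilon_0=\varepsilon$. ∎

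**Lemma 4.** A threshold reached from $x$ in at most $j$ steps is an integer multiple of $1/(Du^j)$.

Suppose $|K|>N$, and take the first $N+1$ distinct elements found by breadth-first search from $x$ within $K$. Each is reached in at most $N$ steps. Any two therefore differ by at least $1/(Du^N)>2w$.

Each of these elements is also within $w$ of a point of $\Theta$. Since $|\Theta|\le N$, two are within $w$ of the same point, and so differ by at most $2w$. This is a contradiction. ∎

### A.2 Proof of Theorem 1

Let $y_t=(x-G_t)/\gamma^t$, and let $\tau$ be the first time with $y_t\notin K$. This is a stopping time of the visible history. If $\tau<\infty$, then $y_\tau$ is not critical, by the definition of $K$. In that case write $G'$ and $G'_n$ for the full and $n$-step returns from time $\tau$ onward. Then $G\ge x$ holds exactly when $G'\ge y_\tau$, and $|G'-G'_n|\le w$.

*Soundness.* If $\tau=\infty$, the sequence $y_t$ is bounded. Hence $x-G_t=\gamma^ty_t\to0$, and $G=x$. If $\tau<\infty$ and the test passes, Lemma 2 gives $G'_n\ge y_\tau+w$, so $G\ge x$. Therefore

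$$\mathcal L\ \subseteq\ \{G\ge x\}\ \subseteq\ \mathcal U:=\{\tau=\infty\}\cup\{\tau<\infty,\ G'_n\ge y_\tau-w\}.\tag{3}$$

*Accuracy.* Define payoffs $Y^-=Y^+=1$ on $\{\tau=\infty\}$, and otherwise

$$Y^-=H_n(q_\tau,b_\tau,y_\tau+w),\qquad Y^+=F_n(q_\tau,b_\tau,y_\tau-w).$$

Given the visible history up to a finite $\tau$, the hidden state has law $b_\tau$, whatever the policies. Membership in $\mathcal L$ is then decided by an $n$-step game with value $Y^-$, in which both players have optimal policies. Either player can switch to such a policy at time $\tau$ without changing $\mathbb E[Y^-]$. The same holds for $\mathcal U$ and $Y^+$. Thus

$$\operatorname{val}(\mathcal L)=\sup_\pi\inf_\rho\mathbb E[Y^-],\qquad\operatorname{val}(\mathcal U)=\sup_\pi\inf_\rho\mathbb E[Y^+].$$

Lemma 3 gives $d(Y^-,Y^+)\le\varepsilon$ on every play. By Lemma 1, these two values are within $d$-distance $\varepsilon$. By (3), $V$ lies between them. Both logarithms defining $d$ are monotone, so $d(\operatorname{val}(\mathcal L),V)\le\varepsilon$.

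*Running time.* We have $N=P^{O(k)}$. Since $\ln(1/\gamma)\ge1-\gamma$,

$$n=O\!\left(\frac{N\log u+\log(2RD)}{1-\gamma}\right)=P^{O(k)}.$$

Hence $1/\delta=P^{O(k)}$ and $|\mathcal B_\delta|=P^{O(k^2)}$.

By (2), a backup needs one matrix game for each visible state, each belief in $\mathcal B_\delta$ and each point of $\Sigma+\gamma\Theta_{t-1}$. Each game is a linear program. The atoms are $t$-step returns and have $O(t|\mathcal M|)$ bits. Stored probabilities lie in $\Lambda_\delta$, and every posterior is computed in one step from a belief in $\mathcal B_\delta$. All numbers therefore have $P^{O(k)}$ bits. Finally, by Lemma 4, breadth-first search finds $K$ after at most $N|\Sigma|$ successor computations. ∎

### A.3 Proof of Theorem 2

We first show that $V$ cannot be extremely close to 0 or 1 without being equal to it.

**Lemma 5.** *For a turn-based game, in time polynomial in $|\mathcal M|$ and $1/(1-\gamma)$, one can find either a memoryless policy that ensures $G\ge x$, or a polynomially bounded $\ell$ such that $V=0$ or $2^{-\ell}\le V\le1-2^{-\ell}$.*

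*Proof.* Write $e$ for the action of the player who owns $q$. Let opt mean max at the agent's states and min at the opponent's. Define $W^\pm$ by

$$W^-(q)=\operatorname*{opt}_e\min_{q'}\,[r+\gamma W^-(q')],\qquad W^+(q)=\operatorname*{opt}_e\max_{q'}\,[r+\gamma W^+(q')],$$

where $q'$ ranges over successors of positive probability and $r$ is the transition's reward.

Both systems are $\gamma$-contractions, and $|W^\pm|\le R$. Fixing the optimizers gives nonsingular linear systems, so the solutions are rationals of polynomial length. Value iteration followed by rational reconstruction finds them in the stated time.

For each transition, put $\chi=r+\gamma W^+(q')-W^+(q)$. Let $\sigma$ be the least nonzero absolute value among $1$, the two numbers $x-W^\pm(q_0)$, and all the $\chi$. Let $t$ be least with $2R\gamma^t<\sigma$, and let $p$ be the least positive transition probability. Then $\log(1/p^t)$ is polynomially bounded.

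*Failure probability.* An agent who is greedy for $W^-$ ensures $r+\gamma W^-(q')\ge W^-(q)$ at every step, and so $G\ge W^-(q_0)$. If $x\le W^-(q_0)$, return this policy.

Otherwise, let the opponent be greedy for $W^-$. At each step, $r+\gamma W^-(q')\le W^-(q)$ holds with conditional probability at least $p$. If it holds for the first $t$ steps, then $G\le W^-(q_0)+2R\gamma^t<x$. Hence $1-V\ge p^t$.

*Success probability.* Symmetrically, from any $q$ the opponent can ensure $G\le W^+(q)$, and the agent can obtain $G>W^+(q)-\sigma$ with probability at least $p^t$. So $V=0$ if $x>W^+(q_0)$, and $V\ge p^t$ if $x<W^+(q_0)$.

Suppose that $x=W^+(q_0)$. The residual threshold equals $W^+$ at the current state until the first transition with $\chi\ne0$. It then becomes $W^+(q')-\chi/\gamma$. Let $v^*$ be the value of the safety game that the agent loses exactly when such a transition occurs and the first one has $\chi<0$. The preceding paragraph gives

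$$v^*p^t\le V\le v^*.$$

Turn-based stochastic safety games have deterministic memoryless optimal policies (Condon, 1992). Cramer's rule, applied to the induced Markov chain, shows that $v^*=0$ or $v^*\ge1/(|\mathcal Q|!\,D_T^{|\mathcal Q|})$. Here $D_T$ is the least common denominator of the transition probabilities. It suffices to take the least $\ell\ge1$ with $2^{-\ell}\le p^t/(|\mathcal Q|!\,D_T^{|\mathcal Q|})$. ∎

If Lemma 5 returns a policy, output it with $\widehat V=1$. Otherwise apply Theorem 1 with this $\ell$ and accuracy $\varepsilon/4$. Solve the product safety problem exactly, and put $\widehat V=\operatorname{val}(\mathcal L)$. When only one player has choices, this takes polynomial time by linear programming. Otherwise it is the one call to the game solver. An optimal memoryless policy for the product is a finite-state controller, and it guarantees $\Pr(G\ge x)\ge\widehat V$.

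If $V=0$, then $\widehat V=0$. In the remaining case $\eta\le\min\{V,1-V\}$, and $d(\widehat V,V)\le\varepsilon/4$ gives

$$V-\widehat V\le(1-e^{-\varepsilon/4})(V+\eta)\le\varepsilon V,$$

$$V-\widehat V\le(e^{\varepsilon/4}-1)(1-V+\eta)\le\varepsilon(1-V).$$

To estimate $\inf_\pi\Pr^\pi(G\ge x)$ in an MDP, assign all choices to the opponent. The other comparisons follow by negating the rewards and the threshold, and by taking complements. ∎

### A.4 Proof of Theorem 3

Put $\xi=\varepsilon/5$. Theorem 1 with $\ell=1$ and accuracy $\xi$ gives $\operatorname{val}(\mathcal L)\ge V-2\xi$. It remains to solve the product safety POMDP, whose set of visible states we call $Z$. That such values can be approximated follows from the finite-memory theorem of Chatterjee et al. (2022). We give a direct argument to obtain a time bound.

*Sure sets.* For $U\subseteq\mathcal S$, call $(z,U)$ *sure* if one deterministic policy avoids rejection with certainty from every $(z,s)$ with $s\in U$. The empty set is always sure.

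The nonempty sure pairs are the winning positions of the following safety game. The agent chooses an action. An adversary chooses a possible next visible state $z'$, and $U$ is replaced by the set of its hidden successors compatible with $z'$. There are at most $L=|Z|2^k$ positions. The usual attractor computation finds the winning positions and a positional winning strategy, which is a finite-state controller.

From every other position, the adversary forces rejection within $L$ steps. So if $(z,U)$ is not sure, every deterministic policy is rejected within $L$ steps with probability at least $p^L$ from some $s\in U$. Here $p$ is the least positive transition probability.

*A stopping problem.* Let the agent stop at $z$ by naming a sure pair $(z,U)$, and pay it $\mathbf 1[s\in U]$. Let $J_h(z,b)$ be the optimal expected payoff when it must stop within $h$ steps. A stopping plan becomes a controller by switching to the sure policy for $(z,U)$, with arbitrary actions after observations incompatible with $U$. Its acceptance probability is at least the plan's expected payoff.

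Put $U_b=\{s:b(s)\ge\xi/k\}$, so that $b(U_b)\ge1-\xi$. Call $(z,b)$ *unsettled* if $z$ is not rejecting and $(z,U_b)$ is not sure. From an unsettled pair, every deterministic policy is rejected within $L$ steps with probability at least $\kappa=\xi p^L/k$. By averaging, so is every randomized policy.

Fix a policy and put $m=\lceil1/(\xi\kappa)\rceil$. The first rejection occurs in at most one block of $L$ steps, so

$$\kappa\sum_{j<m}\Pr(\text{unsettled at time }jL)\le1.$$

Some term of the sum is therefore at most $\xi$. Stop at that time, naming $U_b$ if it is sure and $\varnothing$ otherwise. The expected payoff is at least $(1-\xi)(\Pr(\mathcal L)-\xi)\ge\Pr(\mathcal L)-2\xi$. With $h=mL$, we obtain

$$J_h(z_0,b_0)\ge\operatorname{val}(\mathcal L)-2\xi.\tag{4}$$

If the monitor has no cycle within $K$, it reaches a sink within $N+n$ steps. In that case we take $h=N+n$, and (4) again holds. This case includes every aperiodic $x$, because a cycle in $K$ gives an ultimately periodic sequence with $\tau=\infty$, whose return is $x$.

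*Point-based solution.* Put $\zeta=\xi/(2h+2)$. Take a rational grid of $(k/\zeta)^{O(k)}$ beliefs that is $\zeta$-dense in $\ell_1$ distance. For each $t\le h$, each $z$ and each grid belief $\beta$, store a plan together with its exact payoff vector $\alpha\in[0,1]^k$. The stored plan is the best at $\beta$ among these options:

- stop now;
- if $t\ge1$, take one action and continue, at each $z'$, with the stored $(t-1)$-step plan that is best for the posterior.

Both $J_t(z,\cdot)$ and each map $b\mapsto\alpha\cdot b$ are 1-Lipschitz in $\ell_1$. A backup at $\beta$ adds no error, and moving from $\beta$ to a nearby $b$ adds at most $2\zeta$. By induction, the best stored plan at any $(z,b)$ earns at least $J_t(z,b)-2(t+1)\zeta$.

Output the controller of the best stored $h$-step plan at $(z_0,b_0)$, and set $\widehat V=\alpha\cdot b_0$. By (4), $\widehat V\ge V-5\xi=V-\varepsilon$. By soundness, $\widehat V\le\Pr^\pi(G\ge x)$.

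Payoff vectors have $O(h|\mathcal M|)$ bits per entry, so the time is polynomial in $|\mathcal M|$, $L$ and $(kh/\xi)^k$. In general $L$ is singly exponential and $h$ is doubly exponential in the input length. When $h=N+n=P^{O(k)}$, the total is $P^{O(k^2)}$. ∎

### A.5 Proof of Corollary 1

Apply Theorem 3 with decreasing errors until $\widehat V>\nu$. This gives a policy $\pi^\circ$ with success probability at least $\nu+\sigma$, for a known $\sigma>0$. Put $\lambda=\varepsilon/(4R)$, and choose $m$ with $R\gamma^m\le\varepsilon/4$.

For each possible visible history $h$ of length $m$, apply Theorem 3 to its last visible state, posterior and residual threshold, with error at most $\lambda\sigma$. Let $v_h$ and $\pi_h$ be the outputs. Over mixtures of deterministic $m$-step plans, solve the finite linear program

$$\max\ \mathbb E[G_m]\qquad\text{subject to}\qquad\mathbb E[v_h]\ge\nu.$$

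Following a feasible mixture and then $\pi_h$ gives $\Pr(G\ge x)\ge\nu$.

Now let $\pi$ be any policy with $\Pr^\pi(G\ge x)\ge\nu$. Use $\pi$ with probability $1-\lambda$ and $\pi^\circ$ otherwise. This succeeds with probability at least $\nu+\lambda\sigma$. Since $v_h+\lambda\sigma$ bounds the conditional success probability after $h$, the first $m$ steps of this mixture are feasible for the program. Their objective is at least

$$\mathbb E^\pi[G_m]-2\lambda R\ \ge\ \mathbb E^\pi[G]-\tfrac34\varepsilon.$$

Passing from $G_m$ to $G$ for the computed policy loses at most $\varepsilon/4$ more. ∎

## References

- S. Bansal, S. Chaudhuri, M. Y. Vardi (2022). Comparator automata in quantitative verification. *Logical Methods in Computer Science*.
- N. Bertrand, P. Ghorpade, S. Rajasekaran, S. Rubin, M. Y. Vardi (2026a). Categorizer automata for discounted-sum payoffs. arXiv:2608.26763.
- N. Bertrand, P. Ghorpade, S. Rajasekaran, S. Rubin, M. Y. Vardi (2026b). The stochastic target discounted-sum problem. arXiv:2609.03670.
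- U. Boker, T. A. Henzinger, J. Otop (2015). The target discounted-sum problem. *LICS*.
- T. Brázdil, T. Chen, V. Forejt, P. Novotný, A. Simaitis (2013). Solvency Markov decision processes with interest. *FSTTCS*.
- K. Chatterjee, A. Elgyütt, P. Novotný, O. Rouillé (2018). Expectation optimization with probabilistic guarantees in POMDPs with discounted-sum objectives. *IJCAI*.
- K. Chatterjee, R. Saona, B. Ziliotto (2022). Finite-memory strategies in POMDPs with long-run average objectives. *Mathematics of Operations Research*.
- A. Condon (1992). The complexity of stochastic games. *Information and Computation*.
- W. Dabney, M. Rowland, M. G. Bellemare, R. Munos (2018). Distributional reinforcement learning with quantile regression. *AAAI*.
- K. Etessami, M. Yannakakis (2008). Recursive concurrent stochastic games. *Logical Methods in Computer Science*.
- P. Gopalan, A. Klivans, R. Meka, D. Štefankovič, S. Vempala, E. Vigoda (2011). An FPTAS for #Knapsack and related counting problems. *FOCS*.
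- N. Halman, D. Klabjan, C.-L. Li, J. Orlin, D. Simchi-Levi (2014). Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM Journal on Discrete Mathematics*.
- O. Madani, S. Hanks, A. Condon (2003). On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*.
- J. Pineau, G. Gordon, S. Thrun (2003). Point-based value iteration: an anytime algorithm for POMDPs. *IJCAI*.
- L. Preuett, Q. Zhang, M. A. Ahmad (2026). Reinforcement learning under state and outcome uncertainty: a foundational distributional perspective. arXiv, September 2026.
- M. Randour, J.-F. Raskin, O. Sankur (2015). Percentile queries in multi-dimensional Markov decision processes. *CAV*.
- D. J. White (1993). Minimizing a threshold probability in discounted Markov decision processes. *Journal of Mathematical Analysis and Applications*.
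- C. Wu, Y. Lin (1999). Minimizing risk models in Markov decision processes with policies depending on target values. *Journal of Mathematical Analysis and Applications*.
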